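\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\usepackage[title]{appendix}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\CA}{\mathcal{A}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\SD}{\mathscr{D}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\sh}{_{\#}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Free Rates for CycleGAN: Approximation, Estimation and Minimax Excess Risk in Unpaired Data Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the excess risk of CycleGAN with norm-constrained ReLU networks on $[0,1]^d$. For $N$ samples and transport maps of smoothness $\alpha\in(1,2)$, Sun, Shen and Feng obtained the rate $N^{-\alpha/(2d+3)}$. We show that the exponent need not depend on $d$ or $\alpha$. For the same risk and the same family of networks, suitably sized, every empirical risk minimizer attains $N^{-1/4}\sqrt{\log N}$, provided that either Lipschitz transport maps exist or the densities are bounded. One explicit minimizer attains the minimax rate $N^{-1/2}$ for all absolutely continuous distributions, with a loss of at most $\sqrt{\log N}$ when the discriminators have unbounded depth. We also show that $1/4$ is the best dimension-free exponent for a guarantee that covers all approximate minimizers in our architecture. The proofs replace the approximation of optimal transport maps by generators that store their input in a small perturbation of their output, which makes cycle consistency almost free.
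\end{abstract}

\section{Introduction}

Generative adversarial networks (\textbf{GANs}) \cite{goodfellow} fit a distribution by making generated data hard to tell from real data. \textbf{CycleGAN} \cite{zhu} uses this principle to translate between two domains when no matched examples are available. Given unknown distributions $\mu$ on $X$ and $\nu$ on $Y$, it seeks generators $G:X\to Y$ and $F:Y\to X$ that carry each distribution to the other and undo one another. Its risk is
\begin{equation}\label{eq:risk}
L(F,G)=\lambda\CL_{cyc}(\mu,\nu,F,G)+d_{\SD_X}(\mu,F\sh\nu)+d_{\SD_Y}(\nu,G\sh\mu),
\end{equation}
where the first term measures reconstruction and the other two are distances defined by discriminator networks. Training minimizes the empirical version $\hat L$, computed from $n$ samples of $\mu$ and $m$ samples of $\nu$. We ask how fast the risk of the trained pair approaches the optimal risk $L^*$ as $N=\min\{n,m\}$ grows.

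Convergence rates for a single GAN are given in \cite{liang,huang,jiao}. For CycleGAN, Chakrabarty and Das \cite{das} proved translation and reconstruction guarantees in a density estimation setting. Our starting point is the work of Sun, Shen and Feng \cite{sun}. Their Theorem 3 bounds the excess risk for \eqref{eq:risk} by
\begin{equation}\label{eq:old}
O\bigl(N^{-\alpha/(2d+3)}\sqrt{\log(1/\delta)}\bigr)
\end{equation}
when $d>3$ and the optimal transport maps have H\"older smoothness $\alpha\in(1,2)$.\footnote{The statement in \cite{sun} has $N=\max\{n,m\}$. Theorem \ref{thm:minimax} below shows that it must be read as the minimum.} Chakraborty and Bartlett \cite{cb} bounded the Wasserstein-1 translation error under smoothness assumptions. They allow domains of different dimensions, and their rate for equal dimensions is $N^{-1/d}$ up to logarithms. Both exponents tend to zero as $d$ grows.

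Neural network distances themselves can be estimated at the rate $N^{-1/2}$ \cite{arora,ji}. Moreover, a single generator can reach a dimension-free approximation rate in a weak metric by pushing its source onto finitely many points \cite{lulu,yang}. Generators that memorize the sample in this way are used in \cite{huang}, and in \cite{liu} for bidirectional GANs. The obstacle for CycleGAN is the cycle loss. A map with $K$ values cannot reconstruct a uniform point of the cube with error below order $K^{-1/d}$.

We remove this obstacle with a mechanism that Chu, Zhmoginov and Sandler \cite{chu} observed experimentally: trained CycleGANs hide the input in a faint signal added to the output. We turn this observation into a construction with controlled width, depth and norm. The generator $G$ sends $x$ to $c_k+\eta x$, where $c_k$ is one of finitely many points and $\eta$ is tiny. The discriminators essentially see only $c_k$, while $F$ recovers $x$ exactly. The region where $F$ decodes has negligible $\nu$-mass, so $F$ is free to act as an encoder elsewhere.

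Section \ref{sec:form} fixes the model, and Section \ref{sec:err} contains the results:
\begin{itemize}
\item Section \ref{sec:approx} bounds the approximation error of depth-$\CL$ generators by $\sqrt{\log\CL/\CL}$, in place of the $\CL^{-\alpha/d}$ of \cite{sun}.
\item Section \ref{sec:est} gives an estimation bound in which the norm constraint enters only through its logarithm.
\item Section \ref{sec:upper} proves the rate $N^{-1/4}\sqrt{\log N}$ for every minimizer and the rate $N^{-1/2}$ for an explicit one. The latter also attains $N^{-1/d}$ in Wasserstein distance for $d\ge3$, without logarithms or smoothness.
\item Section \ref{sec:lower} gives lower bounds for the exponents $1/2$ and $1/4$.
\end{itemize}

\section{Preliminaries}\label{sec:form}

Throughout, $X=Y=Q=[0,1]^d$ with $d\ge1$. We write $\|\cdot\|$ for the sup norm of a vector and for the largest $\ell_1$-norm of a row of a matrix. Lipschitz constants and the Wasserstein distance $W_1$ refer to this norm. The $j$-th coordinate of $x$ is $x^{(j)}$, and $\one=(1,\dots,1)$. Positive constants $c,C$ depend only on $d$.

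\paragraph{ReLU Neural Networks}
As in \cite{sun}, $\NN(\CW,\CL,B)$ consists of the maps $\CA_\CL\circ\sigma_\CL\circ\cdots\circ\sigma_1\circ\CA_0$ with $\CA_\ell(x)=A_\ell x+b_\ell$, hidden layers of at most $\CW$ units, and
\[
\|(A_\CL,b_\CL)\|\prod_{\ell<\CL}\max\{\|(A_\ell,b_\ell)\|,1\}\le B .
\]
Each coordinate of $\sigma_\ell$ is the identity or the ReLU $\sigma(s)=\max\{s,0\}$. The class increases with $\CW$, $\CL$ and $B$. Dividing hidden layer $\ell+1$ by $\prod_{i\le\ell}\max\{\|(A_i,b_i)\|,1\}$, as in \cite{jiao}, gives a \emph{normal form} with $\|(A_\ell,b_\ell)\|\le1$ for $\ell<\CL$ and $\|(A_\CL,b_\CL)\|\le B$. In particular every member is $B$-Lipschitz.

\paragraph{CycleGAN}
In \eqref{eq:risk}, $\lambda>0$ is arbitrary and
\begin{gather*}
\CL_{cyc}(\mu,\nu,F,G)=\BE_\mu\|x-F(G(x))\|_1+\BE_\nu\|y-G(F(y))\|_1,\\
d_\SD(\rho,\rho')=\sup_{D\in\SD}\{\BE_\rho D-\BE_{\rho'}D\}.
\end{gather*}
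We observe independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_m\sim\nu$. Replacing $\mu,\nu$ by the empirical measures $\hat\mu,\hat\nu$ defines $\hat L$. The optimal risk $L^*\ge0$ is the infimum of $L$ over measurable pairs. It is zero for absolutely continuous $\mu,\nu$, whose Brenier maps are mutually inverse almost everywhere \cite[Theorem 2.12]{villani}.

\paragraph{Assumptions on the structure of CycleGAN}
Generators are maps between $X$ and $Y$, so both range over
\[
\CG(\CW,\CL,B)=\{G\in\NN(\CW,\CL,B):G(Q)\subset Q\}.
\]
The discriminator classes are $\SD_X=\NN(\CW_{D_X},\CL_D,1)$ and $\SD_Y=\NN(\CW_{D_Y},\CL_D,1)$. Their widths and their depth $\CL_D\ge1$ are arbitrary, which includes the choice $\CL_D=\CL$ of \cite{sun}. Their size affects our bounds only through
\[
\kappa_k=\sqrt{\min\{\CL_D,\log(ek)\}}.
\]
Write $\SD$ for either class. It is symmetric, consists of $1$-Lipschitz functions, and contains $\sigma(\langle v,\cdot\rangle+b)$ whenever $\|v\|_1+|b|\le1$. Thus $d_\SD$ is a pseudometric, and
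\begin{equation}\label{eq:couple}
d_\SD(T\sh\rho,T'\sh\rho)\le\BE_\rho\|T-T'\|\le1\qquad\text{for }T,T':Q\to Q .
\end{equation}

\paragraph{Assumptions on the distributions}
For $A\ge1$, call $(\mu,\nu)$ \emph{$A$-regular} if at least one of the following holds:
\begin{itemize}
\item[(i)] there are $A$-Lipschitz maps $T,T':Q\to Q$ with $T\sh\mu=\nu$ and $T'\sh\nu=\mu$;
\item[(ii)] $\mu$ and $\nu$ have densities bounded by $A$.
\end{itemize}
The hypothesis of \cite{sun} implies (i). The maps in (i) need not be optimal or mutually inverse, and under (ii) there may be no continuous transport map at all.

\section{Error Analysis}\label{sec:err}

Let $\inf L$ and $\inf\hat L$ denote infima over pairs in $\CG(\CW,\CL,B)$, and take suprema over the same pairs. Every such pair satisfies
\begin{equation}\label{eq:de}
L(F,G)-L^*\le\bigl[\hat L(F,G)-\inf\hat L\bigr]+\underbrace{\inf L-L^*}_{\text{approximation}}+\underbrace{2\sup|L-\hat L|}_{\text{estimation}} .
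\end{equation}
The bracket is the optimization error, which vanishes at an empirical risk minimizer $(\hat F,\hat G)$.

\subsection{Approximation Error}\label{sec:approx}

We first match the distributions by maps with finitely many values, and then perturb these maps to make them cycle consistent. The first step rests on a sampling inequality.

\begin{lemma}[Weighted sampling]\label{lem:sample}
Let $Z_1,\dots,Z_k$ be independent random points of $Q$, let $w\in[0,\infty)^k$, and put
$\Delta=\sup_{D\in\SD}\sum_iw_i\bigl(D(Z_i)-\BE D(Z_i)\bigr)$.
Then $\BE\Delta\le C\kappa_k\|w\|_2$. For $\tau>0$, with probability at least $1-e^{-\tau}$ we have $\Delta\le\BE\Delta+\|w\|_2\sqrt\tau$.
\end{lemma}

For the second step, take $t(x)=\langle\theta,x\rangle$ with $\theta\in[0,2]^d$ and $\|\theta\|_1\ge1$. A set $\Gamma$ of fewer than $2K$ points cuts $\BR$ into intervals, each cut point being assigned to the interval on its right. The preimages of these intervals in $Q$ under $t$ are called \emph{cells}. A \emph{$K$-step map} is a map $p:Q\to Q$ that is constant on the cells of some given $(t,\Gamma)$. We put $\partial_\gamma p=\{x:\dist(t(x),\Gamma)<\gamma\}$.

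\begin{lemma}[Cycle consistency by coding]\label{lem:code}
Let $\mu,\nu$ be any probability measures on $Q$. Let $K\ge2$ and $0<\gamma\le1/(32K^3)$, and let $p,p'$ be any two $K$-step maps. There are $F,G\in\CG(3d+2,6K+2,CK\gamma^{-2})$ and sets $E,E'\subset Q$ with
\[
\mu(E)\le\mu(\partial_\gamma p)+1/K,\qquad \nu(E')\le\nu(\partial_\gamma p')+1/K,
\]
such that
\begin{align*}
F(G(x))&=x,&\|G(x)-p(x)\|&\le2/K&&\text{for }x\in Q\setminus E,\\
G(F(y))&=y,&\|F(y)-p'(y)\|&\le2/K&&\text{for }y\in Q\setminus E'.
\end{align*}
\end{lemma}

No relation between $p$ and $p'$ is required, so the two directions can be designed separately. This leads to the following bound. The proofs are in Appendix \ref{app:approx}.

\begin{theorem}\label{thm:approx}
Let $(\mu,\nu)$ be $A$-regular. If $\CW\ge3d+2$, $\CL\ge14$ and $B\ge CA^2\CL^{11}$, then
\[
\inf L-L^*\le\inf L\le C(1+\lambda)\,\kappa_\CL\,\CL^{-1/2}.
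\]
\end{theorem}

\subsection{Estimation Error}\label{sec:est}

Decoding requires a large norm $B$, whereas the estimation bound of \cite{sun} is linear in $B$. Since the generators take values in $Q$, however, the loss is bounded independently of $B$. The norm then matters only through a covering number.

\begin{prop}\label{prop:cover}
For $\CW\ge d$, $B\ge1$ and $0<\varepsilon\le1$, the class $\CG(\CW,\CL,B)$ contains an $\varepsilon$-net for the uniform norm on $Q$ whose cardinality has logarithm at most $C\CW^2\CL\log(2B\CW\CL/\varepsilon)$.
\end{prop}

We cover the generators only and control the discriminators by Lemma \ref{lem:sample}. See Appendix \ref{app:est}.

\begin{theorem}\label{thm:est}
Let $\mu,\nu$ be any probability measures on $Q$, and let $\CW\ge d$ and $B\ge1$. With probability at least $1-\delta$,
\[
\sup|L-\hat L|\le C(1+\lambda)\sqrt{\frac{\CW^2\CL\log(2B\CW\CL N)+\log(1/\delta)}{N}} .
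\]
\end{theorem}

\subsection{Upper Bound of Excess Risk}\label{sec:upper}

Balancing the two errors gives our first main result.

\begin{theorem}[Every minimizer]\label{thm:erm}
Let $(\mu,\nu)$ be $A$-regular and $N=\min\{n,m\}\ge CA^4$. Take $\CW\ge3d+2$, $\CL=\lceil\sqrt N\rceil$ and $B=N^6$, and put
\[
r_N=C(1+\lambda)\left(\frac{\CW\sqrt{\log(\CW N)}}{N^{1/4}}+\sqrt{\frac{\log(1/\delta)}N}\right).
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
L(F,G)-L^*\le\bigl[\hat L(F,G)-\inf\hat L\bigr]+r_N\quad\text{for all }F,G\in\CG(\CW,\CL,B).
\end{equation}
In particular, every empirical risk minimizer satisfies $L(\hat F,\hat G)-L^*\le r_N$.
\end{theorem}

\begin{proof}
The lower bound on $N$ ensures that $\CL$ and $B$ satisfy the conditions of Theorem \ref{thm:approx}. The approximation error is therefore at most $C(1+\lambda)N^{-1/4}\sqrt{\log N}$. In Theorem \ref{thm:est} we have $\CL/N\le2N^{-1/2}$ and $\log(2B\CW\CL N)\le C\log(\CW N)$. Insert both bounds into \eqref{eq:de}.
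\end{proof}

The width $d^2+2d$ used in \cite{sun} is admissible here for $d\ge2$. The exponent in \eqref{eq:old} is always below $2/11$, so Theorem \ref{thm:erm} improves it for every $d$ and $\alpha$ covered there. With more capacity and a specific choice among the minimizers, the exponent doubles.

\begin{theorem}[An explicit minimizer]\label{thm:interp}
Let $\mu,\nu$ be absolutely continuous and $N\ge2$. Almost surely, one can construct from the samples alone a finite $B^\circ$ and generators
\[
F^\circ,G^\circ\in\CG(3d+2,2N+3,B^\circ)\cap\CG(9dN,3,B^\circ)
\]
with the following properties, for every $\delta\in[e^{-\sqrt N},1)$.
\begin{itemize}
\item[(a)] $G^\circ(x_k)=y_k$ and $F^\circ(y_k)=x_k$ for $k\le N$. For $n=m$ this gives $\hat L(F^\circ,G^\circ)=0$, so the pair is a global empirical risk minimizer.
\item[(b)] With probability at least $1-\delta$,
\[
L(F^\circ,G^\circ)-L^*\le C(1+\lambda)\frac{\kappa_N+\sqrt{\log(1/\delta)}}{\sqrt N}.
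\]
\item[(c)] If $d\ge3$ and both distances in \eqref{eq:risk} are replaced by $W_1$, then with probability at least $1-\delta$,
\[
L(F^\circ,G^\circ)-L^*\le C(1+\lambda)\Bigl(N^{-1/d}+\sqrt{\log(1/\delta)/N}\Bigr).
\]
\item[(d)] If the densities are bounded by $A$, then $\BP(B^\circ>N^7)\le CA/N$.
\end{itemize}
\end{theorem}

The construction, given in Appendix \ref{app:interp}, needs only a sort of each sample by its first coordinate. When generators and discriminators both have depth $3$, the bound in (b) is $O(N^{-1/2})$ with no logarithm of $N$.

\subsection{Lower Bound of Excess Risk}\label{sec:lower}

The rate $N^{-1/2}$ cannot be improved, even with smooth transport maps and unrestricted generators.

\begin{theorem}\label{thm:minimax}
For all $n,m$ and every estimator $(\hat F,\hat G)$, there are $\mu,\nu$ with densities in $[1/2,3/2]$ such that
\[
\BP\Bigl(L(\hat F,\hat G)-L^*\ge\frac1{24\sqrt N}\Bigr)\ge\frac14 .
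\]
Their Brenier maps are smooth, with derivatives of each order bounded independently of $n$ and $m$.
\end{theorem}

The next result explains why Theorem \ref{thm:erm} stops at $1/4$. Both proofs are in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:quarter}
Fix $d$, $\lambda$ and $\CW\ge3d+2$. Let $n=m=N$ and $B=N^6$, and let $\CL$ and the sizes of the discriminators depend on $N$ in any way. Suppose that for all large $N$ and all $\mu,\nu$ with densities bounded by $2$, inequality \eqref{eq:oracle} holds with $r_N=N^{-s}$ with probability at least $1/2$. Then $s\le\frac14+\frac3{2d}$.
\end{theorem}

\section{Conclusion and Discussion}

With norm-constrained network discriminators, the rate of the CycleGAN excess risk does not deteriorate with the dimension, although our constants do depend on $d$. Theorems \ref{thm:interp} and \ref{thm:minimax} identify the minimax rate as $N^{-1/2}$. They match up to constants for discriminators of bounded depth, and up to $\sqrt{\log N}$ at arbitrary depth. Smoothness of the transport maps does not help. For the Wasserstein risk in equal dimensions, the same minimizer removes the logarithms and the smoothness assumptions from the rate of \cite{cb}.

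The two upper bounds have different scopes. The rate $N^{-1/2}$ holds for a specified minimizer, while Theorem \ref{thm:erm} holds for all minimizers and tolerates optimization error. Theorem \ref{thm:quarter} concerns guarantees of this second form. It does not determine the best exponent for the worst \emph{exact} minimizer, which we leave open.

Finally, the optimal pair of Theorem \ref{thm:interp} matches the two samples in the arbitrary order in which they were drawn. A small CycleGAN risk therefore certifies distribution matching and reconstruction, but not a meaningful correspondence between the domains. In particular, the information hiding reported in \cite{chu} is compatible with optimal generalization.

\begin{appendices}
\section{Proof}

\subsection{Proof for approximation error analysis}\label{app:approx}

For a compact $V\subset\BR^k$ write $h_V(\xi)=\max_{v\in V}\langle\xi,v\rangle$, and let $\epsilon$ be uniform on $\{\pm1\}^k$. We use two forms of the contraction inequality. For $s>0$, and for bounded families $f_a\in\BR^k$ and $c_a\in\BR$,
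\begin{gather}
\BE e^{sh_{\sigma(V)}(\epsilon)}\le\BE e^{sh_V(\epsilon)},\label{eq:c1}\\
\BE\sup_a\bigl[\langle\epsilon,\sigma(f_a)\rangle+c_a\bigr]\le\BE\sup_a\bigl[\langle\epsilon,f_a\rangle+c_a\bigr].\label{eq:c2}
\end{gather}
See \cite[(4.20)]{lt} and \cite[Lemma 5]{mz}, respectively.

\paragraph{Proof of Lemma \ref{lem:sample}}
Changing $Z_i$ changes $\Delta$ by at most $w_i$, so the tail bound is McDiarmid's inequality. By scaling and symmetrization, it remains to bound $\BE\sup_D\sum_i\epsilon_iw_iD(z_i)$ for fixed $z_i\in Q$ and $\|w\|_2=1$.

Let $S$ consist of $0$, $w$ and the $d$ vectors $(w_iz_i^{(j)})_i$. Define
\[
V_0=\conv(S\cup-S),\qquad V_{\ell+1}=\conv\bigl(V_\ell\cup\sigma(V_\ell)\cup-\sigma(V_\ell)\bigr).
\]
By the normal form and the homogeneity of $\sigma$, we have $(w_iD(z_i))_i\in V_{\CL_D}$ for all $D\in\SD$. We bound $\BE h_{V_{\CL_D}}(\epsilon)$ in two ways.

\emph{A bound in terms of $\CL_D$.} This is the argument of \cite{golowich}. By \eqref{eq:c1}, $\BE e^{sh_{V_{\ell+1}}(\epsilon)}\le3\BE e^{sh_{V_\ell}(\epsilon)}$. Also $\BE e^{sh_{V_0}(\epsilon)}\le(2d+2)e^{s^2/2}$. Jensen's inequality with $s=\sqrt{\CL_D}$ gives $\BE h_{V_{\CL_D}}(\epsilon)\le C\sqrt{\CL_D}$.

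\emph{A bound in terms of $k$.} Fix $b\in(0,1)$. The sets
\[
P_0=\conv S,\qquad P_{\ell+1}=\conv\bigl(S\cup\sigma((1-b)P_\ell-bP_\ell)\bigr)
\]
increase and lie in $\prod_i[0,w_i]$. The closure $P$ of their union is compact and convex, and satisfies $P=\conv\bigl(S\cup\sigma((1-b)P-bP)\bigr)$. Put $M=\BE h_P(\epsilon)$ and $\zeta=k^{-1/2}\one$.

For $u,v\in P$ we have $\langle\zeta,\sigma((1-b)u-bv)\rangle\le(1-b)\langle\zeta,u\rangle$, and $\sigma$ fixes $S$ pointwise. Hence \eqref{eq:c2} gives
\begin{align*}
\BE h_P(\epsilon+\zeta)&\le\BE\max\{h_S(\epsilon+\zeta),\,(1-b)h_P(\epsilon+\zeta)+bh_P(-\epsilon)\}\\
&\le(1-b)\BE h_P(\epsilon+\zeta)+b\,\BE\max\{h_S(\epsilon)+1,\,h_P(-\epsilon)\}.
\end{align*}
The second line uses $h_S\le h_P$ and $h_S(\zeta)\le1$. Since the vectors of $P$ are nonnegative, $h_P(\epsilon+\zeta)\ge(1+k^{-1/2})h_P(\epsilon)$. Rearranging and dividing by $b$, we obtain
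\[
k^{-1/2}M\le\BE\max\{U,0\},\qquad U=h_S(\epsilon)+1-h_P(-\epsilon).
\]
Here $\BE U\le-r$ with $r=M-1-\sqrt{2\log(d+2)}$, and flipping $\epsilon_i$ changes $U$ by at most $4w_i$. If $r\ge4$, McDiarmid's inequality yields
\[
k^{-1/2}\le k^{-1/2}M\le\int_r^\infty e^{-s^2/8}\,ds\le e^{-r^2/8},
\]
so $r\le2\sqrt{\log k}$. In all cases $M\le C\sqrt{\log(ek)}$, uniformly in $b$.

Let $V=\conv(P\cup-P)$. Its elements are $au-(1-a)v$ with $u,v\in P$ and $a\in[0,1]$. Start from $u$ and apply $f\mapsto\sigma((1-b)f-bv)$ a total of $j$ times. Since $\sigma(\sigma(s)-s')=\sigma(s-s')$ for $s'\ge0$, the result is $\sigma(a_ju-(1-a_j)v)$ with $a_j=(1-b)^j$, and it lies in $P$. Every $a\in[0,1]$ is within $b$ of some $a_j$. Thus every point of $\sigma(V)$ is within Euclidean distance $2b$ of $P$. By induction, every point of $V_\ell$ is within $2b\ell$ of $V$. Therefore $\BE h_{V_{\CL_D}}(\epsilon)\le2M+2b\CL_D\sqrt k$. Letting $b\to0$ completes the proof. \qed

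\medskip
All our generators come from the next lemma. Its deep version controls the norm by a running average, a device taken from \cite{sun}.

\begin{lemma}\label{lem:slab}
Let $t(x)=\langle\theta,x\rangle$ with $\theta\in[0,2]^d$. Let $I_1,\dots,I_J$ be closed intervals at mutual distance at least $\gamma\in(0,1]$, and let $a_j(x)=M_jx+v_j$ be affine maps of $\BR^d$ with $\|(M_j,v_j)\|\le R$. For $B=36dJR/\gamma$, $R\ge1$, there is
$G\in\CG(3d+2,J+2,B)\cap\CG(3dJ,3,B)$
such that $G(x)=a_j(x)$ whenever $x\in Q$, $t(x)\in I_j$ and $a_j(x)\in Q$.
\end{lemma}

\begin{proof}
We may assume $I_j=[l_j,r_j]\subset[0,2d]$. With $M=9dR/\gamma$, define
\begin{gather*}
g_j^-=\frac{\sigma(l_j-t(x))}{4d},\qquad g_j^+=\frac{\sigma(t(x)-r_j)}{4d},\\
u_j=\frac1M\sigma\Bigl(a_j(x)-\frac{4dR}\gamma(g_j^-+g_j^+)\one\Bigr),\qquad s_j=\frac{j-1}js_{j-1}+\frac1ju_j,\\
G(x)=JM\Bigl(s_J-\sigma\Bigl(s_J-\frac{\one}{JM}\Bigr)\Bigr).
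\end{gather*}
Then $G=\min\{M\sum_ju_j,\one\}$ coordinatewise, so $G$ takes values in $Q$. We have $4d(g_j^-+g_j^+)=\dist(t(x),I_j)$ and $\|a_j(x)\|\le R$ on $Q$. If $t(x)\in I_j$, it follows that $u_i=0$ for $i\ne j$ and $Mu_j=\sigma(a_j(x))$. This gives the required values.

For the deep network, carry $x$ forward in $d$ units. Compute $g_j^\pm$ in hidden layer $j$, $u_j$ in layer $j+1$ and $s_j$ in layer $j+2$. The last hidden layer holds only $s_J$ and $\sigma(s_J-\one/(JM))$. The width is at most $3d+2$. Rows have norm at most $2$ in the last hidden layer, $2JM$ in the output layer, and $1$ elsewhere. The product is at most $4JM=B$.

For the wide network, put $x$ and all $g_j^\pm$ in the first layer and all $u_j$ in the second. The third layer computes the same two vectors from $s_J=J^{-1}\sum_ju_j$. The same norm bounds apply.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:code}}
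Let $(t,\Gamma)$ and $(t',\Gamma')$ belong to $p$ and $p'$, and let $p_k$ be the value of $p$ on its $k$-th cell, chosen arbitrarily if the cell is empty. Put $\eta=\gamma/(2d)$. For independent $U_k$ uniform on $[0,1]$, define the encoders
\[
e_k(x)=c_k+\eta x,\qquad c_k=(1-2/K)p_k+(U_k/K)\one .
\]
For $x\in Q$ we have $e_k(x)\in Q$ and $\|e_k(x)-p_k\|\le2/K$. Moreover,
\[
t'(e_k(x))\in H_k:=[t'(c_k),\,t'(c_k)+\gamma].
\]
The at most $2K$ variables $t'(c_k)$ are independent, with densities bounded by $K$. The probability that some two of the $H_k$ are at distance less than $\gamma$ is thus at most $2K^2\cdot4\gamma K\le1/4$. The expected $\nu$-mass of $\{y:\dist(t'(y),\bigcup_kH_k)<\gamma\}$ is at most $2K\cdot3\gamma K\le1/(4K)$. By Markov's inequality, we can fix the $U_k$ so that the $H_k$ are $\gamma$-separated and this mass is at most $1/K$.

Exchanging the roles of the two domains gives encoders $e'_k$ for $p'$ and $\gamma$-separated intervals $H'_k\supset t(e'_k(Q))$, with the corresponding bound under $\mu$. Let $O$ be the open $\gamma$-neighborhood of $\Gamma\cup\bigcup_kH'_k$, and put $E=Q\cap t^{-1}(O)$. Then $\mu(E)\le\mu(\partial_\gamma p)+1/K$.

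The set $[0,2d]\setminus O$ consists of at most $4K$ closed intervals, none containing a point of $\Gamma$. Together with the $H'_k$, they form at most $6K$ intervals that are $\gamma$-separated. On each interval of the first kind, prescribe the encoder $e_k$ of its cell. On $H'_k$, prescribe the decoder $(e'_k)^{-1}$. Lemma \ref{lem:slab} with $R=2/\eta$ gives $G$ in the stated class. Define $E'$ and $F$ symmetrically.

If $x\notin E$ lies in cell $k$, then $G(x)=e_k(x)$ and $t'(G(x))\in H_k$. Since $e_k^{-1}(G(x))=x\in Q$, we get $F(G(x))=x$. The other direction is the same. \qed

\paragraph{Proof of Theorem \ref{thm:approx}}
Put $K=\lfloor(\CL-2)/6\rfloor\ge\max\{2,\CL/12\}$ and
\[
\Lambda=AK^2,\qquad h=1/(K^2\Lambda),\qquad\gamma=h/(32K).
\]

\emph{Step 1: a Lipschitz map.} There is a $\Lambda$-Lipschitz $T:Q\to Q$ with $d_{\SD_Y}(\nu,T\sh\mu)\le C\kappa_KK^{-1/2}$. Under (i) this is immediate. Under (ii), Lemma \ref{lem:sample} gives points $z_1,\dots,z_K$ whose uniform measure is within $C\kappa_KK^{-1/2}$ of $\nu$. Cut the first axis into $K$ intervals of $\mu$-mass $1/K$, each of which has length at least $1/(AK)$. Let $T=z_k$ on the $k$-th interval, except that for $k\ge2$ it moves linearly from $z_{k-1}$ to $z_k$ on an initial segment of length $1/\Lambda$. These segments have total mass at most $1/K$, so \eqref{eq:couple} proves the claim.

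\emph{Step 2: the cells.} For $\theta$ uniform on $[1,2]^d$ and $v\ne0$, we have $\BP(|\langle\theta,v\rangle|\le h)\le2h/\|v\|$. Hence some $t=\langle\theta,\cdot\rangle$ satisfies
\begin{equation}\label{eq:proj}
\iint_{|t(x)-t(x')|\le h}\|x-x'\|\,d\mu(x)\,d\mu(x')\le2h .
\end{equation}
Averaging over shifts gives a grid $s+h\mathbb Z$ whose $\gamma$-neighborhood has $t\sh\mu$-mass at most $2\gamma/h\le1/K$. For $1\le j<K$ let $q_j=\min\{q:\mu(t\le q)\ge j/K\}$. Let $\Gamma$ consist of the endpoints of those grid intervals $[s+ih,s+(i+1)h)$ that contain some $q_j$. Then $|\Gamma|<2K$. An interval containing no $q_j$ has mass at most $1/K$. So, writing $w_k$ for the $\mu$-mass of cell $k$, every cell with $w_k>1/K$ comes from an interval of length $h$.

\emph{Step 3: the values.} For each cell of positive mass, draw $Z_k$ independently from $\mu$ conditioned on that cell, and set $p=T(Z_k)$ there. On null cells set $p=0$. The random measure $p\sh\mu$ has mean $T\sh\mu$. The cells with $w_k\le1/K$ satisfy $\sum w_k^2\le1/K$. By Lemma \ref{lem:sample}, they contribute at most $C\kappa_KK^{-1/2}$ to $\BE\, d_{\SD_Y}(p\sh\mu,T\sh\mu)$. With $Z_k'$ an independent copy of $Z_k$, the other cells contribute at most
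\[
\sum_{w_k>1/K}w_k\Lambda\,\BE\|Z_k-Z_k'\|\le K\Lambda\sum_{w_k>1/K}w_k^2\,\BE\|Z_k-Z'_k\|\le2K\Lambda h=\frac2K,
\]
by \eqref{eq:proj}. Thus some $K$-step map $p$ has $d_{\SD_Y}(\nu,p\sh\mu)\le C\kappa_KK^{-1/2}$ and $\mu(\partial_\gamma p)\le1/K$. Construct $p'$ in the opposite direction in the same way.

\emph{Step 4: the generators.} Lemma \ref{lem:code} gives $F,G$ of depth at most $\CL$ and norm at most $CK\gamma^{-2}\le CA^2K^{11}$, with $\mu(E),\nu(E')\le2/K$. Their cycle loss is at most $4d/K$. By \eqref{eq:couple}, passing from $p,p'$ to $G,F$ increases each adversarial loss by at most $4/K$. \qed

\subsection{Proof for estimation error analysis}\label{app:est}

\paragraph{Proof of Proposition \ref{prop:cover}}
Use the normal form, pad the hidden layers to width $\CW$, and factor $B$ out of the last layer. A network is then given by one of $2^{\CW\CL}$ choices of activations and at most $4\CW^2\CL$ parameters in $[-1,1]$. All hidden units are bounded by $1$ on $Q$. Suppose two such networks have the same activations and their parameters differ by at most $\xi$. Each layer adds at most $(\CW+1)\xi$ to the discrepancy, so the outputs differ by at most $B(\CL+1)(\CW+1)\xi$. Choose $\xi$ to make this equal to $\varepsilon$. For each choice of activations, partition the parameters into cubes of side $\xi$ and keep one generator from each cube that contains one. \qed

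\paragraph{Proof of Theorem \ref{thm:est}}
For a fixed pair, the triangle inequality gives
\begin{align*}
|L-\hat L|\le{}&\lambda\bigl|\CL_{cyc}(\mu,\nu,F,G)-\CL_{cyc}(\hat\mu,\hat\nu,F,G)\bigr|+d_{\SD_X}(\mu,\hat\mu)+d_{\SD_Y}(\nu,\hat\nu)\\
&+d_{\SD_X}(F\sh\nu,F\sh\hat\nu)+d_{\SD_Y}(G\sh\mu,G\sh\hat\mu).
\end{align*}
Apply Hoeffding's inequality to the two cycle terms, whose integrands lie in $[0,d]$, and Lemma \ref{lem:sample} to the four distances. Since $\log(ek)/k$ decreases in $k$, with probability at least $1-8e^{-\tau}$,
\[
|L-\hat L|\le C(1+\lambda)\sqrt{(\log(eN)+\tau)/N}.
\]
Take a union bound over all pairs from the net of Proposition \ref{prop:cover} with $\varepsilon=1/(BN)$. Moving $F$ and $G$ by $\varepsilon$ moves each composition by at most $(1+B)\varepsilon$. It therefore changes $L$ and $\hat L$ by at most $C(1+\lambda)/N$, which extends the bound to all pairs. \qed

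\subsection{Proof for the explicit minimizer}\label{app:interp}

\paragraph{Proof of Theorem \ref{thm:interp}}
We use the first $N$ points of each sample. Let $4\gamma$ be the smallest among the numbers $|x_i^{(1)}-x_j^{(1)}|$ and $|y_i^{(1)}-y_j^{(1)}|$ for $i\ne j$ and the distances from the $2N$ points to $\partial Q$. Almost surely $0<\gamma\le1/N$.

\emph{Construction.} Put $a_k=x_k^{(1)}$. Cut $[0,1]$ into $N$ left-closed intervals at all the $a_k$ except the smallest, and let $I_k$ be the interval containing $a_k$. Let $E=\{x\in Q:\min_k|x^{(1)}-a_k|<2\gamma\}$. Prescribe the affine maps
\[
x\mapsto\begin{cases}
y_k+\gamma(x-x_k)&\text{if }x\notin E\text{ and }x^{(1)}\in I_k,\\
y_k+\gamma^{-1}(x-x_k)&\text{if }|x^{(1)}-a_k|\le\gamma .
\end{cases}
\]
These conditions describe $2N+1$ closed intervals of the first axis that are $\gamma$-separated. Lemma \ref{lem:slab} with $R=3/\gamma$ gives $G^\circ$ in the stated classes, with $B^\circ=324dN\gamma^{-2}$. Define $E'$ and $F^\circ$ by exchanging the two samples.

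The second line of the definition gives (a). If the densities are bounded by $A$, a union bound gives $\BP(\gamma<u)\le CAN^2u$, which proves (d).

Let $x\notin E$ and $x^{(1)}\in I_k$. The point $y=y_k+\gamma(x-x_k)$ lies in $Q$ and satisfies $\|y-y_k\|\le\gamma$. Hence $G^\circ(x)=y$ and $F^\circ(y)=x$. With $w_k=\mu(x^{(1)}\in I_k)$ and $\nu_w=\sum_kw_k\delta_{y_k}$, we obtain
\begin{equation}\label{eq:interp}
\begin{gathered}
\BE_\mu\|x-F^\circ(G^\circ(x))\|_1\le d\,\mu(E),\\
d_{\SD_Y}(\nu,G^\circ\sh\mu)\le d_{\SD_Y}(\nu,\nu_w)+\gamma+\mu(E).
\end{gathered}
\end{equation}
The second inequality also holds for $W_1$. Since $L\le2+2\lambda d$, we may assume $N\ge4$. Put $\tau=\log(10/\delta)$, so that $\tau\le\sqrt N+3\le N+1$.

\emph{The mass of $E$.} Split the indices into two fixed sets $H,H'$, each of size at least $N/3$, and condition on $(a_k)_{k\in H}$. The function
\[
\phi(r)=\mu\bigl(\min_{k\in H}|x^{(1)}-a_k|<r\bigr)
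\]
is continuous and nondecreasing from $0$ to $1$. For $u\in(0,1)$ choose $r$ with $\phi(r)=u$. If $\phi(2\gamma)>u$, then $2\gamma>r$, so no $a_j$ with $j\in H'$ is within $r$ of an $a_k$ with $k\in H$. This has probability at most $(1-u)^{N/3}$. Thus $\BP(\phi(2\gamma)>3\tau/N)\le e^{-\tau}$, the case $3\tau/N\ge1$ being trivial. Exchanging $H$ and $H'$ shows that $\mu(E)\le6\tau/N$ with probability at least $1-2e^{-\tau}$.

\emph{The weights.} By the probability integral transform, the $w_k$ are the $N+1$ spacings of $N$ uniform points, reordered and with the first two merged. These spacings have the law of $\xi/\sum_j\xi_j$, where $\xi_j=g_j^2+g_j'^2$ for independent standard Gaussians $g_j,g'_j$, $0\le j\le N$. The function $\|\xi\|_2^{1/2}$ is a norm of $(g,g')$ dominated by the Euclidean norm, and its mean is at most $(8N+8)^{1/4}$. By Gaussian concentration, with probability at least $1-e^{-\tau}$,
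\[
\|\xi\|_2\le\bigl((8N+8)^{1/4}+\sqrt{2\tau}\bigr)^2\le C\sqrt N .
\]
Chernoff's bound gives $\sum_j\xi_j\ge2e^{-2}(N+1)$ with probability at least $1-e^{-(N+1)}$. Hence $\|w\|_2\le CN^{-1/2}$ with probability at least $1-2e^{-\tau}$.

\emph{Part (b).} The weights depend only on the $x$-sample. Conditionally on that sample, Lemma \ref{lem:sample} gives $d_{\SD_Y}(\nu,\nu_w)\le C\|w\|_2(\kappa_N+\sqrt\tau)$ with probability at least $1-e^{-\tau}$. Insert the three estimates into \eqref{eq:interp} and add the opposite direction. The total failure probability is at most $10e^{-\tau}=\delta$.

\emph{Part (c).} We use the classical multiscale argument \cite{dudley}. Telescoping a $1$-Lipschitz function along the partitions $\mathcal Q_j$ of $Q$ into dyadic cubes of side $2^{-j}$ gives
\[
W_1(\nu,\nu_w)\le2^{-J}+\sum_{j=1}^J2^{1-j}\sum_{R\in\mathcal Q_j}|\nu_w(R)-\nu(R)| .
\]
Given $w$, the variable $\nu_w(R)$ has mean $\nu(R)$ and variance at most $\|w\|_2^2\nu(R)$. By Cauchy--Schwarz, the inner sum has mean at most $2^{jd/2}\|w\|_2$. Take $J=\lceil d^{-1}\log_2N\rceil$. For $d\ge3$ and $\|w\|_2\le CN^{-1/2}$, the conditional mean of $W_1(\nu,\nu_w)$ is at most $CN^{-1/d}$. McDiarmid's inequality adds $\|w\|_2\sqrt\tau$ with failure probability $e^{-\tau}$, and we conclude as in (b). \qed

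\subsection{Proof for the lower bounds}\label{app:lower}

All population distributions below are absolutely continuous, so $L^*=0$.

\paragraph{Proof of Theorem \ref{thm:minimax}}
We use Le Cam's two-point method. By symmetry assume $m=N$. Let $\mu$ be uniform, and let $\nu_\pm$ have density $1\pm a(2y^{(1)}-1)$ with $a=1/(4\sqrt N)$. The Brenier map from $\nu_\pm$ to $\mu$ changes only the first coordinate, by $u\mapsto u\pm a(u^2-u)$. It and its inverse have the stated regularity. Testing against $\pm y^{(1)}$ shows that under $\nu_\pm$,
\[
L(\hat F,\hat G)\ge\bigl|\BE_\mu\hat G^{(1)}-(\tfrac12\pm\tfrac a6)\bigr| .
\]
We have $\mathrm{KL}(\nu_+\|\nu_-)\le\chi^2(\nu_+\|\nu_-)\le8a^2/3$. By Pinsker's inequality, the two laws of the data are at total variation distance at most $1/2$. The two events on which the right side is below $a/6$ are disjoint. So one of them has probability at most $3/4$ under its own law. \qed

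\paragraph{Proof of Theorem \ref{thm:quarter}}
Suppose $s>(d+6)/(4d)$, and put $r=N^{-s}$. We show that the depth must be large, and then that a large depth allows overfitting. Throughout, $\mu$ is uniform and $N$ is large.

\emph{Step 1: the depth.} Applied along a minimizing sequence for $\hat L$, \eqref{eq:oracle} gives $\inf L\le r$ for every $\nu$ with density bounded by $2$. For an integer $J$ and signs $\omega_k$, put
\[
f_\omega(y)=1+J^{-d/2-1}\sum_{k\in\{1,\dots,J\}^d}\omega_k\cos(2\pi\langle k,y\rangle).
\]
For random signs, Hoeffding's inequality gives $\BP(|f_\omega(y)-1|>1/2)\le2e^{-J^2/8}$. The Lipschitz constant of $f_\omega$ is at most polynomial in $J$. A union bound over a grid of polynomial size therefore shows that, for large $J$, at least half of the sign vectors have $0\le f_\omega\le2$. These define probability measures $\nu_\omega$.

If $\omega_k\ne\omega'_k$, the integrals of $\cos(2\pi\langle k,y\rangle)$ under $\nu_\omega$ and $\nu_{\omega'}$ differ by $J^{-d/2-1}$. Taylor's formula gives
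\[
\cos(2\pi\langle k,y\rangle)=1-4\pi^2\int_0^{dJ}\cos(2\pi u)\,\sigma(\langle k,y\rangle-u)\,du ,
\]
and $\sigma(\langle k,\cdot\rangle-u)/(2dJ)\in\SD_Y$. Hence $d_{\SD_Y}(\nu_\omega,\nu_{\omega'})\ge cJ^{-d/2-3}$. Choose $J$ of order $r^{-2/(d+6)}$ so that this exceeds $6r$.

Each $\nu_\omega$ is within $3r$ of $G\sh\mu$ for some $G$ in an $r$-net of the generators, and different $\omega$ need different $G$. Proposition \ref{prop:cover} gives
\[
cN^{2ds/(d+6)}\le\CW^2\CL\log(2B\CW\CL/r).
\]
Since $2ds/(d+6)>1/2$, there is a fixed $q\in(1/2,3/4)$ with $\CL\ge20N^q$ for all large $N$. Put $K=2\lceil N^q\rceil$ and $\gamma=1/(32K^3)$. Then $6K+2\le\CL$ and $CK\gamma^{-2}\le N^6$, so the generators of Lemma \ref{lem:code} belong to $\CG(\CW,\CL,B)$.

\emph{Step 2: overfitting.} Let $\nu$ also be uniform. Cut the first axis into $K$ equal intervals, and let $\hat w_k,\hat w'_k$ be the masses of the cells under $\hat\mu,\hat\nu$. From each pair $\{2j-1,2j\}$ select one index at which $\hat w$ is largest, and call the resulting set $H$. Then
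\[
\sum_{k\in H}\hat w_k=\frac12+\beta,\qquad\beta=\frac12\sum_{j=1}^{K/2}|\hat w_{2j-1}-\hat w_{2j}| .
\]
The variable $Z=N(\hat w_1-\hat w_2)$ has $\BE Z^2=v:=2N/K\ge1$ and $\BE Z^4\le v+3v^2\le4v^2$. H\"older's inequality gives $\BE|Z|\ge\sqrt v/2$, so $\BE\beta\ge(\sqrt2/8)\sqrt{K/N}$. One sample point changes $\beta$ by at most $1/N$. By McDiarmid's inequality, $\beta\ge\frac18\sqrt{K/N}$ with probability tending to one.

The nonnegative variables $\|\hat w\|_2^2-1/K$ and $\|\hat w'\|_2^2-1/K$ have means at most $1/N$. By Markov's inequality and Lemma \ref{lem:sample}, the following also hold with probability tending to one:
\begin{itemize}
\item $\|\hat w\|_2^2$ and $\|\hat w'\|_2^2$ are at most $2/K$;
\item $d_{\SD_X}(\mu,\hat\mu)$ and $d_{\SD_Y}(\nu,\hat\nu)$ are at most $K^{-1/2}$;
\item the $\gamma$-neighborhood of the cuts has mass at most $1/K$ under each of $\mu,\nu,\hat\mu,\hat\nu$.
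\end{itemize}

Fix such samples. Draw the values $p_k$ of a step map $p$ independently, uniformly on $\{y\in Q:y^{(1)}\le\frac12+\beta\}$ for $k\in H$ and on $\{y\in Q:y^{(1)}\ge\frac12+\beta\}$ otherwise. Then $p\sh\hat\mu$ has mean $\nu$. On the other hand, $\BE_\mu p^{(1)}=K^{-1}\sum_kp_k^{(1)}$ has mean $(1+\beta)/2$ and variance at most $1/K$. Draw the values of $p'$ independently from $\mu$. By Lemma \ref{lem:sample} and Markov's inequality, some realization satisfies
\[
d_{\SD_Y}(\nu,p\sh\hat\mu)\le\varepsilon,\qquad d_{\SD_X}(\mu,p'\sh\hat\nu)\le\varepsilon,\qquad\BE_\mu p^{(1)}\ge\frac{1+\beta}2-\varepsilon,
\]
where $\varepsilon=C\sqrt{(\log N)/K}$.

Apply Lemma \ref{lem:code} to $p,p'$ and the measures $(\mu+\hat\mu)/2$ and $(\nu+\hat\nu)/2$. The exceptional sets have mass at most $4/K$ under both the true and the empirical measures. By \eqref{eq:couple} and the test function $y^{(1)}$, the resulting pair satisfies
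\[
\hat L(F,G)\le C(1+\lambda)\varepsilon,\qquad L(F,G)\ge\beta/2-C\varepsilon .
\]
Since $q>1/2$, we have $N^{1/4}\beta\to\infty$, whereas $\varepsilon$ and $r$ are $o(N^{-1/4})$. As $\inf\hat L\ge0$, inequality \eqref{eq:oracle} fails with probability tending to one. This is a contradiction. \qed

\end{appendices}
\end{document}
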